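# The Error Floor of the PAC Core in Hedonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A PAC stable partition of a hedonic game is one that a randomly drawn coalition is unlikely to block. Distribution-free guarantees for this concept start from a partition that no sampled coalition blocks, and such a partition need not exist. We ask what blocking probability can be guaranteed for every game and every distribution. For coalitions of size at most $k$, the answer is $\frac12-2^{\pm O(k)}/k!$, which stays bounded away from one half however many players there are. For $n$ players and unrestricted coalitions, it is $\frac12-2^{-\Theta(n)}$. We also show that error $\frac12+\varepsilon$ can be reached in polynomial time from $O(n/\varepsilon+\log(1/\delta)/\varepsilon^2)$ samples. This sample size is optimal down to exponentially small $\varepsilon$, and beating one half by a constant is NP-hard.

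## 1 Introduction

Learning-theoretic models of coalition formation replace the core with a statistical requirement: a coalition drawn from an unknown distribution should be unlikely to block. Jha and Zick [10] show that this problem has *solution dimension* at most $n$, the number of players. Hence a partition that is consistent with a moderately large sample has small error.

No amount of data helps when the game itself is unstable. Suppose three players all prefer pairs to other coalitions, and their first choices of partner form a cycle. If one of the three pairs is drawn uniformly, every partition is blocked with probability at least $1/3$. This raises two questions.

1. How high can this *error floor* be, given the number of players and the size of the sampled coalitions?
2. How much data and computation does it take to approach the floor?

To our knowledge, neither has been studied. The first turns out to have the same factorial growth as a classical problem on intersecting families.

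### 1.1 Our Contributions

Let $\beta(n,k)$ be the least number such that, for every $n$-player hedonic game and every distribution on coalitions of size at most $k$, some partition is blocked with probability at most $\beta(n,k)$. Let $\beta_k=\sup_n\beta(n,k)$ and

$$\gamma_k=10^{-12}\,k^{-7}(16k)^{-k}.$$

**Theorem 1.1.** *For all $k\ge2$,*

$$\gamma_k\;\le\;\tfrac12-\beta_k\;\le\;\frac{k^{O(\log k)}}{k!}.$$

*Moreover, uniformly for $2\le k\le n$,*

$$\tfrac12-\beta(n,k)=\min\{k,\,2n/k\}^{-\Theta(k)}.$$

By the minimax theorem, every hedonic game therefore has a lottery over partitions that each coalition of size at most $k$ blocks with probability at most $\frac12-\gamma_k$. This margin is optimal up to a factor $2^{O(k)}$.

Section 2 proves the upper bounds on the floor, and Section 3 constructs the matching games. Section 4 determines the sample complexity of reaching error $\frac12+\varepsilon$. The number of players enters as $n/\varepsilon$, whereas uniform convergence through the solution dimension would use $n/\varepsilon^2$ samples. For fixed $k$, we get below one half by a constant with $O(n)$ samples and polynomial time. For unrestricted $k$, doing so is NP-hard even when the core is non-empty.

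### 1.2 Related Work

PAC stability was introduced by Sliwinski and Zick [14], and studied for particular classes of games in [6, 9]. We use the framework of Jha and Zick [10], who list the non-realizable case as an open direction. The closest work is that of Fioravanti et al. [7] on the $\varepsilon$-fractional core. Under arbitrary distributions, they exhibit floors of $2^{-40}$ for simple fractional games and $2^{-7}$ for anonymous games. Their positive results restrict both the game and the distribution.

The constant $\frac12$ itself follows from a known fact: every digraph has an independent set whose closed out-neighborhood contains half of the vertices (see Spiro [15, Lemma 4.2(b)]). Regular tournaments show that this is asymptotically tight. Encoding such a tournament with one player per arc gives $\frac12-\beta_k=O(1/k)$ and $\frac12-\beta(n,n)=O(n^{-1/2})$. Theorem 1.1 replaces these polynomial bounds with the correct factorial and exponential ones. It also proves that $\beta_k<\frac12$, which the digraph argument does not give. Scarf's lemma guarantees *fractional* stable matchings in hypergraphs [1], but these need not be lotteries over partitions.

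We borrow several techniques. Erdős and Lovász [5] showed that an intersecting $k$-uniform family with covering number $k$ has at most $k^k$ members, and can have order $k!$ members. Lemma 2.2 adapts their branching argument, and the coalition sizes in Section 3 are modeled on their example. The decay of degrees in random greedy processes is a standard tool [3]. The selection rule in Section 4 is a PAC-Bayesian device [4].

### 1.3 Hedonic Games and PAC Stability

There are players $N=\{1,\dots,n\}$, and a *coalition* is a non-empty subset of $N$. Player $i$ assigns a value $v_i(S)$ to each coalition containing her. A coalition $S$ *blocks* a partition $\pi$ if $v_i(S)>v_i(\pi(i))$ for all $i\in S$. The *loss* of $\pi$ under a distribution $\mathcal D$ is

$$L_{\mathcal D}(\pi)=\Pr_{S\sim\mathcal D}[S\text{ blocks }\pi].$$

A *solver* is a possibly randomized algorithm. It receives i.i.d. coalitions $S\sim\mathcal D$, each labelled by $(v_i(S))_{i\in S}$, and outputs a partition.

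We say that $T$ *dominates* $S$, written $T\to S$, if $v_i(T)\ge v_i(S)$ for some $i\in S\cap T$. We write $S\leftrightarrow T$ if each dominates the other. Every coalition dominates itself, and if two coalitions meet, at least one dominates the other.

A *packing* is a family of disjoint coalitions, which we complete to a partition using singletons. A coalition dominated by a member of the packing does not block that partition.

We use the following two results.

**Fact 1.2** (skew Bollobás inequality; Frankl [8], Kalai [11]). *Let $A_1,B_1,\dots,A_r,B_r$ be sets of size at most $k$, with $A_j\cap B_j=\emptyset$ for all $j$ and $A_j\cap B_l\ne\emptyset$ for all $j<l$. Then $r\le\binom{2k}{k}$.*

**Fact 1.3** ([10, Lemma 3.1] and the VC theorem [13]). *For a fixed game, the sets $\{S:S\text{ blocks }\pi\}$ form a class of VC dimension at most $n$. Hence, with probability $1-\delta$, a sample of size $O((n+\log(1/\delta))/\varepsilon^2)$ estimates the loss of every partition within $\varepsilon$.*

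## 2 Getting Below One Half

In this section, coalitions have size at most $k$. We break ties in preferences arbitrarily. This only removes dominations, so our bounds carry over to the original game.

Let $\mathcal F$ be a family of coalitions with positive weights $w$. Set $f(T,S)=1$ if $T\to S$, set $f(T,S)=0$ if $T\cap S=\emptyset$, and set $f(T,S)=-1$ otherwise. With all coalitions ranging over $\mathcal F$, define

$$\nu(T)=w\{S:S\cap T\neq\emptyset\},\qquad \sigma(T)=\sum_S w(S)f(T,S),\qquad \mu(T)=w\{S:S\leftrightarrow T\}.$$

A *rescue pair* for $S$ is an ordered pair $(T,U)$ of disjoint coalitions with $f(T,S)=-1$ and $f(U,S)=1$. Let $\rho(S)$ be the sum of $w(T)w(U)/\nu(U)$ over these pairs. Finally, put

$$M=\sum_T w(T)\mu(T),\qquad P=\sum_T w(T)\max\{\sigma(T),0\},$$

$$R=\sum_S w(S)\rho(S),\qquad Z(u)=\sum_{T:\,\nu(T)>u}w(T)\nu(T).$$

Since $f(T,S)+f(S,T)=2\cdot\mathbf 1[S\leftrightarrow T]$, we have $\sum_T w(T)\sigma(T)=M$. Consequently

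$$\sum_T w(T)^2\le M\le P,\qquad \sum_T w(T)\big(|\sigma(T)|+2\mu(T)\big)=2P+M\le3P. \tag{1}$$

### 2.1 A Biased Greedy Process

Let $\mathcal F$ be the support of $\mathcal D$, and let $w=\mathcal D$. We build a packing in continuous time. A member of $\mathcal F$ is *live* while it is disjoint from all accepted coalitions. A subscript $t$ means that a quantity is computed in the family that is live at time $t$, without renormalizing the weights.

Each live $T$ is accepted at rate $2w(T)$ if $\sigma_t(T)>0$, and at rate $w(T)$ otherwise. Thus a live $S$ dies at a rate between $\nu_t(S)$ and $2\nu_t(S)$, and $\nu_t(S)$ never increases. After at most $n$ acceptances, nothing is live. Let $\Lambda$ be the weight that the final packing leaves undominated.

**Lemma 2.1.**

$$\mathbb E\Lambda\le\frac12-\frac12\,\mathbb E\!\int_0^\infty(M_t+P_t)\,dt-\frac1{2k}\,\mathbb E\!\int_0^\infty R_t\,dt.$$

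*Proof.* Every $S\in\mathcal F$ has a *killer*: the first accepted coalition to meet it, possibly $S$ itself. Let $X$ be the sum of $\sigma(T)$ over accepted $T$, each evaluated just before its acceptance. The coalitions not dominated by their killers have total weight $(1-X)/2$. The choice of rates gives $\mathbb EX=\mathbb E\int(M_t+P_t)\,dt$.

Suppose that $T$ kills $S$ without dominating it, and let $(T,U)$ be a rescue pair for $S$ in the family that was live just before. Then $U$ is still live. From then on, its acceptance rate is at least $w(U)$ and its death rate is at most $2\nu(U)$, where $\nu$ is evaluated just before the acceptance of $T$. So $U$ is eventually accepted with probability at least $w(U)/(2\nu(U))$.

At most $k$ accepted coalitions meet $S$. Therefore $S$ is eventually dominated with probability at least $\frac1{2k}\sum_U w(U)/\nu(U)$, where the sum is over these rescue pairs. Each $T$ is accepted at rate at least $w(T)$, so the expected weight rescued in this way is at least $\frac1{2k}\mathbb E\int R_t\,dt$. ∎

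### 2.2 Coalitions with a Common Player

We now show that $P$ and $R$ cannot both be small. The coalitions containing a given player are linearly ordered, which tends to give the higher ones a larger $\sigma$. Other coalitions can cancel this effect. However, they can do so only to precision about $(4k)^{-k}$ before they create rescue pairs.

Fix $b>0$. Let $\phi(T)$ be the weight of the coalitions $U$ that meet $T$ and have $\nu(U)>b$. Note that $\sum_T w(T)\phi(T)=Z(b)$.

**Lemma 2.2.** *Let $\mathcal G\subseteq\mathcal F$ have weight at least $y>0$. Suppose that all members of $\mathcal G$ contain player $i$ and satisfy $\nu\le b$. Put $\alpha=y/4^{k+1}$ and $\tau=y/(4(4k)^k)$. Then*

$$\sum_{T\in\mathcal G}w(T)\Big(|\sigma(T)|+2\mu(T)+\phi(T)+\frac{4b}{\alpha}\rho(T)\Big)\ge\frac{\tau\,w(\mathcal G)}2. \tag{2}$$

*Proof.* Order $\mathcal G$ by the preferences of $i$. The words "above" and "below" include equality. Call $U\in\mathcal F$ *loose at* $T\in\mathcal G$ if the members of $\mathcal G$ disjoint from $U$ include weight at least $\alpha$ above $T$ and weight at least $\alpha$ below $T$. Call $T$ *typical* if every $U\in\mathcal F$ disjoint from $T$ is loose at $T$.

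*Step 1: the atypical members weigh at most $y/4$.* Consider the members $T$ that have a witness $U$ violating the "above" condition. Take the lowest one, $T_1$, with witness $U_1$, and delete all members above $T_1$ that are disjoint from $U_1$. This deletes $T_1$, and removes weight less than $\alpha$. Repeat with the lowest such member not yet deleted.

The resulting pairs satisfy $U_j\cap T_j=\emptyset$, and $U_j\cap T_l\neq\emptyset$ for $j<l$. By Fact 1.2, there are at most $\binom{2k}k$ rounds. The "below" condition is symmetric, so the atypical weight is at most $2\binom{2k}k\alpha\le4^k\alpha=y/4$.

*Step 2: branching.* Let $\ell(T)$ be the weight of the coalitions that meet $T$ and are loose at $T$. Put

$$c(T)=|\sigma(T)|+2\mu(T)+\ell(T).$$

Let $\mathcal H$ consist of the typical $T$ with $c(T)<\tau$. For a set of players $K$, let $\mathcal H_K$ consist of the members of $\mathcal H$ containing $K$.

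**Claim.** *If $i\in K$ and $x:=w(\mathcal H_K)\ge3\tau$, then $w(\mathcal H_{K\cup\{j\}})\ge x/(4k)$ for some $j\notin K$.*

Suppose not. Let $\mathcal M$ consist of the members of $\mathcal H_K$ that have weight at least $x/4$ of $\mathcal H_K$ above them and at least $x/4$ below them. Then $w(\mathcal M)\ge x/2$.

A coalition $U$ disjoint from $K$ meets less than $x/4$ of the weight of $\mathcal H_K$. Hence, for each member of $\mathcal M$, it avoids a typical coalition above that member and a typical coalition below it. It follows that $U$ is loose at every member of $\mathcal M$.

Let $T$ be the top member of $\mathcal M$, and let $\mathcal B$ consist of the members of $\mathcal M$ that do not dominate $T$. Since $T$ dominates all of $\mathcal M$,

$$w(\mathcal B)\ge x/2-\mu(T)>\tau.$$

Let $T'$ be the bottom member of $\mathcal B$. As $T'\not\to T$, every player in $K$ prefers $T$ to $T'$. We bound $\Delta(U)=f(T,U)-f(T',U)$ as follows.

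- The coalitions disjoint from $K$ contribute at least $-\ell(T)-\ell(T')$ to $\sum_U w(U)\Delta(U)$.
- If $U$ meets $K$, then $\Delta(U)\ge-2\cdot\mathbf 1[U\leftrightarrow T']$. Indeed, $\Delta(U)<0$ requires $T\not\to U$ and $T'\to U$. A player in $K\cap U$ then prefers $U$ to $T$, and hence to $T'$.
- If moreover $U\in\mathcal B$, then $T\to U\to T'$ through player $i$. So $\Delta(U)=2-2\cdot\mathbf 1[U\leftrightarrow T']$.

Summing gives

$$\sigma(T)-\sigma(T')\ge2w(\mathcal B)-2\mu(T')-\ell(T)-\ell(T').$$

Thus $2\tau<2w(\mathcal B)\le c(T)+c(T')<2\tau$, a contradiction. This proves the claim.

If $w(\mathcal H)\ge y/4=\tau(4k)^k$, we could apply the claim $k$ times, starting from $K=\{i\}$, and find a coalition with $k+1$ players. Hence $w(\mathcal H)<y/4$. Together with Step 1, this shows that the members with $c(T)\ge\tau$ weigh at least $w(\mathcal G)-y/2\ge w(\mathcal G)/2$.

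*Step 3: loose coalitions create rescue pairs.* It remains to show that the bracket in (2) is at least $\tau$ whenever $c(T)\ge\tau$. Since $\alpha\ge\tau$, we may assume that $\mu(T)<\alpha/2$.

Consider a coalition $U$ that is counted by $\ell(T)$ and has $\nu(U)\le b$.

- If $f(U,T)=-1$, then $(U,V)$ is a rescue pair for $T$ for every $V\in\mathcal G$ that is above $T$ and disjoint from $U$. These $V$ weigh at least $\alpha$.
- If $f(U,T)=1$, then $(V,U)$ is a rescue pair for $T$ for every $V\in\mathcal G$ that is below $T$, is disjoint from $U$, and does not dominate $T$. These $V$ weigh at least $\alpha-\mu(T)\ge\alpha/2$.

In either case, these pairs contribute at least $w(U)\alpha/(2b)$ to $\rho(T)$. Each pair arises from at most two choices of $U$. Therefore $\rho(T)\ge(\ell(T)-\phi(T))\alpha/(4b)$, and the bracket is at least $c(T)$. ∎

**Lemma 2.3.** *For every weighted family and all $0<a\le b$, writing $r=b/a$,*

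$$Z(a)\le2^{11}k^2r^2(16k)^k\,\big(P+R+Z(b)\big).$$

*Proof.* Put $y=a/(2k)$. From the coalitions with $\nu\le b$, repeatedly remove a subfamily of weight at least $y$ that has a common player, for as long as one exists. Let $W$ be the weight removed, and let $\mathcal E$ be the coalitions with $\nu\le b$ that remain. Summing (2) over the removed subfamilies and using (1) gives

$$\tau W/2\le3P+Z(b)+(4b/\alpha)R.$$

Let $Z'=\sum_{T\notin\mathcal E}w(T)\nu(T)$, so that $Z'\le bW+Z(b)$. A member $T$ of $\mathcal E$ meets less than $ky=a/2$ of the weight of $\mathcal E$. If $\nu(T)>a$, at least half of $\nu(T)$ thus comes from outside $\mathcal E$. So $\mathcal E$ contributes at most $2Z'$ to $Z(a)$, and $Z(a)\le3Z'$.

Since $b/\tau=8kr(4k)^k$ and $4b/\alpha=32kr4^k$, we obtain

$$Z(a)\le48kr(4k)^k\big(3P+Z(b)+32kr4^kR\big)+3Z(b),$$

which implies the stated bound. ∎

### 2.3 A Bound Independent of the Number of Players

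Lemma 2.3 is useful when the relevant values of $\nu$ lie in a bounded multiplicative range. The process supplies such a range: much of the weight that dies around time $t$ is involved in collisions with $\nu$ of order $1/t$.

**Theorem 2.4.** *The biased greedy process satisfies*

$$\mathbb E\Lambda\le\frac12-\max\Big\{\gamma_k,\ \frac1{2|\mathcal F|}\Big\}.$$

*Proof.* The first acceptance takes expected time at least $1/2$, and $M_0+P_0\ge2/|\mathcal F|$ by (1). So Lemma 2.1 gives the margin $1/(2|\mathcal F|)$.

For the margin $\gamma_k$, give each ordered pair $(S,T)$ of meeting coalitions the weight $w(S)w(T)$. Then $Z_t(0)$ is the weight of the live pairs. Put $z(t)=\mathbb EZ_t(0)$ and $J=\int_0^\infty z(t)\,dt$. The weight of live coalitions falls from $1$ to $0$, at an expected rate between $z(t)$ and $2z(t)$. Hence $\frac12\le J\le1$. Set

$$a_t=\frac1{24t},\qquad b_t=\frac{100k^2}{t}.$$

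A pair that is live at time $t$ with $\nu_t(S),\nu_t(T)\le a_t$ subsequently dies at rate at most $4a_t=1/(6t)$. It therefore survives until time $4t$ with probability at least $1/2$. All other live pairs weigh at most $2Z_t(a_t)$. Thus $z(t)\le2z(4t)+2\,\mathbb EZ_t(a_t)$, and integration gives

$$\mathbb E\int_0^\infty Z_t(a_t)\,dt\ge J/4\ge1/8. \tag{3}$$

Now suppose that $(S,T)$ is live at time $t$ and $\nu_t(S)>b_t$. Then the pair was live at time $t/2$, and $S$ survived the interval $[t/2,t]$ while its death rate exceeded $b_t$ throughout. Conditional on the state at time $t/2$, this has probability at most $e^{-b_tt/2}$. Thus $\mathbb EZ_t(b_t)\le e^{-50k^2}z(t/2)$, and

$$\mathbb E\int_0^\infty Z_t(b_t)\,dt\le2e^{-50k^2}. \tag{4}$$

Apply Lemma 2.3 at every time $t$, with $r=2400k^2$. Its coefficient is at most $\Gamma=1.2\cdot10^{10}k^6(16k)^k$. By (3) and (4),

$$\tfrac18\le\Gamma\,\mathbb E\int_0^\infty(P_t+R_t)\,dt+2\Gamma e^{-50k^2}.$$

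Since $\ln(32\Gamma)\le27+6k+3k^2\le50k^2$, the last term is at most $1/16$. Lemma 2.1 now yields $\mathbb E\Lambda\le\frac12-\frac1{32k\Gamma}\le\frac12-\gamma_k$. ∎

## 3 Games with a High Error Floor

A *ranked family* is a family of coalitions in which each player strictly ranks the members containing her. It defines a game: members receive positive values according to these rankings, and all other coalitions receive value $0$.

A ranked family is a *tournament family* if every two members meet and their common players agree on which is better. The better one *beats* the other. The *score* of a member is its number of wins minus its number of losses.

A partition contains at most one member of a tournament family. If it contains $T$, then every member that beats $T$ blocks. If it contains none, then all members block. So if there are $3p$ members, all with score at most $2$, then under the uniform distribution on the members every partition has loss at least

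$$\frac{3p-3}{6p}=\frac12-\frac1{2p}. \tag{5}$$

We therefore want large, almost regular tournament families with small coalitions. We use three linearly ordered classes. A member's advantage within its own class is cancelled, one digit at a time, by its results against the next class.

**Lemma 3.1.** *Let $q_1,\dots,q_h\ge3$ be odd integers, with $q_h$ largest. Put $p=\prod_t q_t$ and $Q=\sum_t q_t$. There is a tournament family with $3p$ members on $O(Q)$ players, in which all scores are at most $2$ and all members have size at most*

$$\max\Big\{h,\ \max_{t<h}(t+q_t)\Big\}+O(\log Q).$$

*Its tournament is the union of three transitive classes.*

*Proof.* Let $p_t=q_1\cdots q_{t-1}$ and $A=\{a\in\mathbb Z:|a|<p/2\}$. Each $a\in A$ has a unique expansion $a=\sum_t a_tp_t$ with integer digits $|a_t|<q_t/2$. Its *level* $\operatorname{lev}(a)$ is the largest $t$ with $a_t\ne0$, and $\operatorname{lev}(0)=0$.

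For $a$ of level $t\ge1$, put $\theta(a)=a_t-\frac12\operatorname{sgn}(a)$. On level $t$, the function $\theta$ is non-decreasing, and it takes each value in $(\mathbb Z+\frac12)\cap(-q_t/2,q_t/2)$ exactly $p_t$ times. As $\theta$ ranges over these values and $j$ over the possible $t$-th digits,

$$\sum_\theta\operatorname{sgn}(j+\theta)=2j,\qquad\sum_j\operatorname{sgn}(j+\theta)=2\theta. \tag{6}$$

*The tournament.* The vertices are the pairs $(c,a)\in\mathbb Z_3\times A$. Within a class $c$, larger numbers beat smaller ones. We will define a matrix $B\in\{\pm1\}^{A\times A}$, and let $(c,a)$ beat $(c+1,b)$ exactly when $B(a,b)=1$. The score of $(c,a)$ is then

$$2a+\sum_bB(a,b)-\sum_xB(x,a). \tag{7}$$

Set $B(a,0)=1$. For a column $b$ of level $t$ with $1\le t<h$, set

$$B(a,b)=-\operatorname{sgn}\big(a_t+\theta(b)\big).$$

By (6), the columns of levels $1,\dots,h-1$ contribute $-2(a-a_hp_h)$ to the sum of row $a$. Also by (6), such a column $b$ of level $t$ sums to $-2\theta(b)p/q_t$. If we ignore the columns of level $h$ for now, then for $a\ne0$ expression (7) equals $1+2u(a)$, where

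$$u(a)=\begin{cases}a_hp_h&\text{if }\operatorname{lev}(a)=h,\\ \theta(a)\,p/q_t&\text{if }\operatorname{lev}(a)=t<h.\end{cases}$$

The function $u$ is odd, has the same sign as $a$, and takes at most $Q$ values, all in $\frac12\mathbb Z$.

The number of columns of level $h$ is the even number $g=p-p_h$. We have $|u(a)|\le g/2$. On level $h$ this is immediate. On level $t<h$ it follows from $|u(a)|\le p/2-p/q_t$ and $q_t\le q_h$.

Index the columns of level $h$ bijectively by $e(b)\in\{1-g/2,\dots,g/2\}$. For these columns, set $B(0,b)=-1$, and for $a\ne0$ set

$$B(a,b)=\begin{cases}-\operatorname{sgn}(a)&\text{if }e(b)\le|u(a)|,\\ \operatorname{sgn}(a)&\text{otherwise.}\end{cases}$$

These columns contribute $-2\operatorname{sgn}(a)\lfloor|u(a)|\rfloor$ to row $a\ne0$. This is within $1$ of $-2u(a)$, and equal to it when $a$ has level $h$. Each of these columns sums to $-1$, because rows $a$ and $-a$ cancel.

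Hence (7) equals $2$ on level $h$ and is at most $2$ on levels $1,\dots,h-1$. For $a=0$, it equals $1-g-p<0$.

*The players.* We specify each player by a set of vertices that induces a transitive subtournament. She belongs to the coalitions of those vertices, and ranks them as the tournament does. We need every pair of vertices to lie in one of these sets. We use three kinds.

1. Take each class, and each subset of a class on which $a_h$ is fixed. Every vertex lies in two of these sets.

2. For each $c$, each $1\le t<h$ and each possible $t$-th digit $j$, take
$$\{(c,a):\operatorname{lev}(a)\ge t,\ a_t=j\}\ \cup\ \{(c+1,b):\operatorname{lev}(b)=t\}.$$
This set is transitive, because all vertices of the first part beat the same bottom segment of the second part and lose to the rest. A vertex of level $t$, with $1\le t<h$, lies in $t+q_t$ of these sets. A vertex of level $h$ lies in $h-1$ of them, and a vertex of level $0$ lies in none.

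3. Cover the remaining pairs by rectangles $X\times Y$ on which $B$ is constant. For each $c$, such a rectangle gives the transitive set $(\{c\}\times X)\cup(\{c+1\}\times Y)$.

For the third kind, we use the standard rectangle cover of a comparison. Suppose rows and columns carry $d$-bit labels. Group the pairs whose row label is smaller than their column label by the longest common prefix of the two labels. This gives fewer than $2^d$ rectangles, and each row or column lies in at most $d$ of them.

The pairs $(a,b)$ that remain to be covered are the following.

- The pairs with $b=0$ form one rectangle. So do those with $a=0$ and $\operatorname{lev}(b)=h$.
- If $\operatorname{lev}(a)<\operatorname{lev}(b)<h$, then $B(a,b)=-\operatorname{sgn}(b)$. We split by the sign of $b$ and compare levels.
- If $a\ne0$ and $\operatorname{lev}(b)=h$, we split by the sign of $a$ and cover both outcomes of comparing $e(b)$ with $|u(a)|$. Only the position of $e(b)$ among the values of $|u|$ matters, so $O(Q)$ labels suffice.

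In total, this uses $O(Q)$ rectangles, and each vertex lies in $O(\log Q)$ of them.

Finally, distinct vertices give distinct coalitions. Players of the first kind determine $c$ and $a_h$, and players of the second kind with index $c$ determine the other non-zero digits. ∎

*Proof of Theorem 1.1.* Theorem 2.4 gives $\frac12-\beta_k\ge\gamma_k$. There are at most $(en/k)^k$ coalitions of size at most $k$. So, writing $x=\min\{k,2n/k\}\ge2$, the same theorem gives $\frac12-\beta(n,k)\ge x^{-O(k)}$.

For the opposite inequalities we may assume that $k$ is large, since the trivial bound $\frac12$ on the margin handles bounded $k$.

For $t<h$, let $q_t$ be the odd number in $\{h-t+2,h-t+3\}$, and let $q_h=q_1$. Then $p\ge h!$, and the coalitions of Lemma 3.1 have size at most $h+O(\log h)$. Taking $h=k-O(\log k)$ and applying (5) gives $\frac12-\beta_k\le k^{O(\log k)}/k!$.

For the bound involving $n$, fix a small constant $\eta>0$. Let $h=\lfloor\eta k\rfloor$, and let every $q_t$ be the least odd integer $q\ge\max\{3,\eta x\}$. The construction has $O(hq)=O(\eta n)$ players, and its coalitions have size at most $2\eta k+O(\log k)$. For small enough $\eta$, these quantities are at most $n$ and $k$ respectively. Any surplus players belong to no member of the family. Since $p=q^h=x^{\Omega(k)}$, the bound follows from (5). ∎

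## 4 Learning Partitions Near the Floor

### 4.1 Arbitrary Coalitions

The *greedy packing* of a sequence of coalitions accepts each coalition that is disjoint from all those accepted earlier. It does not look at valuations.

**Lemma 4.1.** *Let $S_1,\dots,S_{m+1}$ be exchangeable random coalitions. The greedy packing of $S_1,\dots,S_m$ leaves $S_{m+1}$ undominated with probability at most $\frac12+\frac n{2(m+1)}$.*

*Proof.* For $j\le m$, let $E_j$ be the event that $S_j$ is the first accepted coalition to meet $S_{m+1}$. Equivalently, $S_j$ and $S_{m+1}$ meet, and both avoid everything accepted before step $j$. This event is invariant under exchanging $S_j$ and $S_{m+1}$. On it, one of the two dominates the other, so $\Pr[E_j\text{ and }S_j\not\to S_{m+1}]\le\Pr[E_j]/2$.

Continue the scan through step $m+1$, and let $s_j$ be the probability that $S_j$ is accepted. By exchangeability, $s_j$ is also the probability that $S_{m+1}$ avoids everything accepted before step $j$. So $s_j$ is non-increasing. Since $\sum_js_j\le n$, we get $s_{m+1}\le n/(m+1)$. The probability in question is at most $(1-s_{m+1})/2+s_{m+1}$. ∎

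Let $m(n,\varepsilon,\delta)$ be the least sample size with which some solver achieves $L_{\mathcal D}\le\frac12+\varepsilon$ with probability at least $1-\delta$, for all $n$-player games and all distributions.

**Theorem 4.2.** *For all $\varepsilon,\delta\in(0,1)$,*

$$m(n,\varepsilon,\delta)\le\Big\lceil\frac n\varepsilon\Big\rceil+\Big\lceil\frac{8\ln(2/\delta)}{\varepsilon^2}\Big\rceil,$$

*and this bound is attained by a polynomial-time solver. There is a constant $c>0$ such that the bound is tight up to a constant factor whenever $n\ge1/c$, $2^{-cn}\le\varepsilon\le c$ and $\delta\le c$.*

*Proof of the upper bound.* Let $m_0$ and $m_1$ be the two summands. Draw $m_1$ independent uniform permutations of the sample. For the $r$-th permutation, form the greedy packing of the first $m_0$ coalitions. Let $Y_r$ be the fraction of the last $m_1$ coalitions that it leaves undominated; the labels determine this number. Output packing $r$ with probability proportional to $e^{-\eta Y_r}$, where $\eta=\varepsilon m_1$.

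Conditional on the sample, the $Y_r$ are independent. By Lemma 4.1, their conditional means are at most $\frac12+\frac\varepsilon2$. By Hoeffding's inequality, their average $\bar Y$ exceeds $\frac12+\frac{3\varepsilon}4$ with probability at most $e^{-\varepsilon^2m_1/8}\le\delta/2$.

Let $X_r$ be the $\mathcal D$-weight left undominated by packing $r$, and let $\hat r$ be the selected index. By Jensen's inequality, index $r$ is selected with probability at most $e^{-\eta(Y_r-\bar Y)}/m_1$. Hence

$$\mathbb E\,e^{\eta(X_{\hat r}-\bar Y)}\le\frac1{m_1}\sum_r\mathbb E\,e^{\eta(X_r-Y_r)}\le e^{\eta^2/(8m_1)}.$$

The last step is Hoeffding's lemma. It applies because each permuted sample is itself i.i.d., so its last $m_1$ coalitions are independent of its packing.

By Markov's inequality, $X_{\hat r}-\bar Y>\varepsilon/4$ has probability at most $e^{-\varepsilon^2m_1/8}\le\delta/2$. The loss of the output is at most $X_{\hat r}$, so a union bound finishes the proof. ∎

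The lower bound uses Lemma 3.1 and is proved in Appendix A. Taking $\varepsilon=2^{-cn}$ shows that reaching loss $\frac12$ requires $2^{\Omega(n)}$ samples, although a partition with smaller loss always exists.

One half is also a computational barrier, even when the whole game is known.

**Proposition 4.3.** *Fix $\varepsilon\in(0,\frac12)$. Given a ranked family and a distribution on its members, it is NP-hard to distinguish the case in which the core is non-empty from the case in which every partition has loss at least $\frac12-\varepsilon$.*

The proof is in Appendix B.

### 4.2 Coalitions of Bounded Size

When the sampled coalitions are small, one half can be beaten efficiently.

**Corollary 4.4.** *Suppose that $\mathcal D$ is supported on coalitions of size at most $k$. Some solver uses $O((n+\log(1/\delta))/\gamma_k^2)$ samples and achieves loss at most $\frac12-\gamma_k/4$ with probability $1-\delta$. Its running time is polynomial in $n$, $1/\gamma_k$ and $\log(1/\delta)$.*

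*Proof.* Run the biased greedy process on the empirical distribution. This requires only the observed labels and at most $n$ random choices. By Theorem 2.4 and Markov's inequality, with probability at least $\gamma_k$ a run leaves empirical weight at most $\frac12-\gamma_k/2$ undominated. Keep the best of $\lceil\ln(2/\delta)/\gamma_k\rceil$ runs, and apply Fact 1.3 with accuracy $\gamma_k/4$ and failure probability $\delta/2$. ∎

## 5 Conclusions and Future Work

We determined the gap between the distribution-free error floor of hedonic games and one half, up to a constant factor in the exponent, for all $n$ and $k$. We also found the sample complexity of approaching one half.

Our bounds place $(\frac12-\beta_k)^{-1/k}$ between $(1/e-o(1))k$ and $(16+o(1))k$. We do not know the right constant, nor the constant in the exponent of $\frac12-\beta(n,n)$. Our constructions use unrestricted preferences, and it would be interesting to know whether additively separable games have a floor bounded away from one half. The same question can be posed for the other solution concepts in the framework of [10], in particular for competitive equilibria that must clear the market exactly.

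# Appendix

## A The Lower Bound in Theorem 4.2

Apply Lemma 3.1 with every $q_t=3$ and $h$ a small multiple of $n$. For small enough $c$, this gives a tournament family $\mathcal T$ on at most $n/4$ players in which each member is beaten by at least a $\frac12-\varepsilon$ fraction of the members.

**The term $n/\varepsilon$.** Take $r=\lfloor n/4\rfloor$ further "left" players and $r$ further "right" players. Choose a uniformly random perfect matching between them. Add its pairs to $\mathcal T$, each with value $1$ for both of its players. Let $\mathcal D$ put mass $12\varepsilon$ uniformly on these pairs, and the remaining mass uniformly on $\mathcal T$. A pair of the matching blocks unless it belongs to the partition.

Given a sample of size $m$, the unseen part of the matching is uniform on the unseen left and right players. So the output contains at most one unseen pair in expectation, and at most $12\varepsilon m+1$ pairs of the matching in expectation.

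If $m\le r/(200\varepsilon)$ and $r\ge16$, this expectation is at most $r/8$. With probability at least $1/2$, the output then contains at most $r/4$ pairs of the matching, and its loss is at least

$$(1-12\varepsilon)\big(\tfrac12-\varepsilon\big)+9\varepsilon>\tfrac12+\varepsilon.$$

By averaging, some fixed matching makes the solver fail with probability at least $1/2$. Hence $m=\Omega(n/\varepsilon)$.

**The term $\log(1/\delta)/\varepsilon^2$.** Take three disjoint copies of $\mathcal T$, indexed by $\mathbb Z_3$, and let every member of copy $j$ beat every member of copy $j+1$. This is realized as a tournament family by 27 extra players, one for each pair of transitive classes in different copies. Assign each partition to the copy of the member it contains, or to copy $0$ if it contains none.

Let $\mathcal D$ be uniform on this family. For some $j$, the solver's output under $\mathcal D$ is assigned to copy $j$ with probability at least $1/3$. Let $\mathcal D'$ be uniform within each copy, with masses $\frac13+2\varepsilon$, $\frac13$ and $\frac13-2\varepsilon$ on copies $j-1$, $j$ and $j+1$. Under $\mathcal D'$, a partition assigned to copy $j$ has loss at least

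$$\tfrac13+2\varepsilon+\tfrac13\big(\tfrac12-\varepsilon\big)>\tfrac12+\varepsilon.$$

So under $\mathcal D'$ the solver outputs such a partition with probability at most $\delta$. The data-processing inequality gives

$$m\cdot\mathrm{KL}(\mathcal D\,\|\,\mathcal D')\ge\tfrac13\ln(1/\delta)-\ln2.$$

Since $\mathrm{KL}(\mathcal D\,\|\,\mathcal D')=-\frac13\ln(1-36\varepsilon^2)=O(\varepsilon^2)$, we get $m=\Omega(\log(1/\delta)/\varepsilon^2)$. ∎

## B Proof of Proposition 4.3

We use the following consequence of the PCP theorem and parallel repetition [2, 12]. For each $\varepsilon>0$, there is an alphabet over which it is NP-hard to distinguish satisfiable systems of two-variable constraints from systems in which no assignment satisfies more than an $\varepsilon$ fraction. By repeating all constraints equally often, we may assume that there are $m\ge1/\varepsilon$ of them.

Form a digraph with a vertex $z_e$ for each constraint $e$, and a vertex $(e,\alpha)$ for each satisfying assignment $\alpha$ to the two variables of $e$. Its arcs are:

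- a tournament on the vertices $z_e$ in which all in-degrees are at least $m/2-1$;
- arcs in both directions between $(e,\alpha)$ and $(e',\alpha')$ whenever $\alpha$ and $\alpha'$ disagree on a variable;
- an arc from $(e,\alpha)$ to $z_e$, and an arc from $z_{e'}$ to $(e,\alpha)$ for every $e'\ne e$.

Create one player for each vertex and one for each arc. The coalition of a vertex consists of its own player and the players of its incident arcs. Each arc player prefers the coalition of her tail. This defines a ranked family in which disjoint members correspond to non-adjacent vertices. Let $\mathcal D$ be uniform on the coalitions of the vertices $z_e$.

If the system is satisfiable, the restrictions of a satisfying assignment form a packing that dominates every member. Non-members have value $0$ and never block. So the core is non-empty.

Now suppose that no assignment satisfies more than $\varepsilon m$ constraints. If a partition contains the coalition of some $z_e$, then it contains no other member, because $z_e$ is adjacent to every vertex. The in-neighbors of $z_e$ in the tournament then block, and the loss is at least $\frac12-\frac1m\ge\frac12-\varepsilon$.

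Otherwise, the members in the partition are mutually consistent assignments, so they involve at most $\varepsilon m$ constraints. For every other constraint $e$, the coalition of $z_e$ blocks. The loss is then at least $1-\varepsilon$. ∎
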